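\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Orthogonality Explains the Stability of Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging stabilizes every algorithm with bounded outputs, whatever the data. In this note, we give a simpler proof of this theorem of Soloff, Barber and Willett, with the same hypotheses and the same constant. After one well-chosen number is subtracted from them, the indicators recording which points are left out of a random bag are exactly orthogonal. Up to a common factor, the leave-one-out perturbations are the coordinates of a single bounded random variable along these orthogonal directions. The guarantee then follows from the Pythagorean theorem.
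\end{abstract}

\section{Introduction}

A learning algorithm is stable if deleting a training point has little effect on its predictions. This property underlies generalization bounds \citep{bousquet2002} and the validity of jackknife prediction intervals \citep{barber2021}. Bagging \citep{breiman1996} aims to produce it by averaging models fitted to random resamples, or bags, of the data.

\citet{soloff2024a} proved that bagging always succeeds, provided only that the predictions are bounded. One obstacle in the proof is that data points compete for places in a bag, so the events that they are left out are correlated. The original argument handles this by estimating the variance of a weighted sum of correlated indicators, and the recent argument of \citet{barber2026} computes the spectral norm of their covariance matrix. This raises a question: \emph{Can the correlation be removed at the outset, at no cost in the constant?} We show that adding a constant to the indicators is enough.

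\subsection{Preview of the Proof}

Let $r$ be a random bag. Suppose that each index lies in $r$ with probability $p$, and that the indicators of two such events have covariance $-q\le 0$. Let $W$ be the bagged prediction minus the prediction from the single bag $r$. Then $\E[W]=0$, and deleting point $i$ changes the bagged prediction by $\Delta_i=\E[W\mid i\notin r]$. Set
\[
U_i=\one_{i\notin r}-(1-p)+\sqrt q,\qquad v=p(1-p)+q.
\]
The shift by $\sqrt q$ adds $q$ to every $\E[U_iU_j]$, cancelling the covariance $-q$. It has no effect on $\E[WU_i]$, because $W$ has mean zero. Thus
\[
\E[U_iU_j]=v\,\one_{i=j},\qquad \E[WU_i]=(1-p)\Delta_i .
\]
The projection of $W$ onto the span of the $U_i$ is no longer than $W$, so for predictions in $[0,1]$,
\[
\frac{(1-p)^2}{v}\sum_{i=1}^n\Delta_i^2\le \E[W^2]\le\frac14 .
\]
Hence few of the $\Delta_i$ can be large, which is the theorem. Appendix~\ref{app-main} gives every detail and relies on no outside result.\footnote{Section~\ref{sec-prior} compares this argument with the earlier ones and credits the ideas it borrows.}

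\section{Algorithmic Stability and Bagging}

We work in the framework of \citet{soloff2024a}, with a fixed sample size $n\ge2$. An algorithm $\ca$ maps an ordered data set $\cd$ and a seed $\xi\sim\textnormal{Unif}([0,1])$ to a prediction function $\ca(\cd;\xi)$, measurably in $\xi$. It may depend on the order of the data. For $\cd=(Z_1,\dots,Z_n)$, deleting $Z_i$ leaves the data set $\cd^{\setminus i}$.

\begin{definition}\label{def-stable}
Let $\varepsilon,\delta\ge0$. We call $\ca$ $(\varepsilon,\delta)$-stable when every data set $\cd$ of size $n$ and every test point $x$ satisfy
\begin{equation}\label{eq-stable}
\frac1n\sum_{i=1}^n\P_\xi\left\{\left|\ca(\cd;\xi)(x)-\ca(\cd^{\setminus i};\xi)(x)\right|>\varepsilon\right\}\le\delta .
\end{equation}
\end{definition}

\subsection{Derandomized Bagging}

A bag is a finite sequence $r=(i_1,\dots,i_m)$ of indices in $[n]=\{1,\dots,n\}$, of any length and possibly with repeats. It selects the data set $\cd_r=(Z_{i_1},\dots,Z_{i_m})$. Let $\cq_n$ and $\cq_{n-1}$ be distributions on bags with indices in $[n]$ and in $[n-1]$, respectively. Derandomized bagging $\widetilde\ca_\infty$ averages over a bag and an independent seed. On $\cd$ and on $\cd^{\setminus i}$, it predicts
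\[
\hat f_\infty(x)=\E_{r\sim\cq_n,\,\xi}\big[\ca(\cd_r;\xi)(x)\big]
\quad\text{and}\quad
\hat f_\infty^{\setminus i}(x)=\E_{s\sim\cq_{n-1},\,\xi}\big[\ca((\cd^{\setminus i})_s;\xi)(x)\big].
\]

\subsection{The Resampling Distribution}

The following are the hypotheses of the original theorem. They cover classical bagging, subbagging, and their Poissonized and Bernoulli versions.

\begin{assumption}\label{assumption}
For $r\sim\cq_n$:
\begin{enumerate}
\item[(a)] For each permutation $\sigma$ of $[n]$, applied entrywise, $\sigma(r)$ has the same law as $r$.
\item[(b)] The parameters $p=\P\{i\in r\}$ and $q=-\Cov(\one_{i\in r},\one_{j\in r})$, where $i\ne j$, satisfy $0<p<1$ and $q\ge0$. (By (a), they do not depend on $i$ or $j$.)
\item[(c)] $\cq_{n-1}$ is the law of $r$ given $n\notin r$.
\end{enumerate}
\end{assumption}

\section{Main Result: The Stability Guarantee}

\begin{theorem}[{\citealp[Theorem 8]{soloff2024a}}]\label{thm-main}
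Let $\ca$ be any algorithm with predictions in $[0,1]$, and let Assumption~\ref{assumption} hold. Then $\widetilde\ca_\infty$ is $(\varepsilon,\delta)$-stable whenever
\begin{equation}\label{eq-condition}
\delta\varepsilon^2\ge\frac1{4n}\left(\frac p{1-p}+\frac q{(1-p)^2}\right),
\end{equation}
and in particular whenever
\begin{equation}\label{eq-condition-simple}
\delta\varepsilon^2\ge\frac1{4(n-1)}\cdot\frac p{1-p}.
\end{equation}
\end{theorem}

Our proof, in Appendix~\ref{app-main}, also delivers two refinements found in the original paper. The conclusion holds with $\ge\varepsilon$ in place of $>\varepsilon$ in \eqref{eq-stable}, and the mean square of the leave-one-out perturbations is at most the right-hand side of \eqref{eq-condition}.

\section{Extension: Unbounded and Vector-valued Outputs}

The same argument applies to outputs that are neither bounded nor real. It also identifies the algorithms for which bagging is least stable, relative to their variance.

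\begin{theorem}\label{thm-hilbert}
Let Assumption~\ref{assumption} hold, and let $\ca$ make predictions in a real separable Hilbert space $\mathcal H$. Fix $\cd$ and $x$, and suppose that $\hat y=\ca(\cd_r;\xi)(x)$, where $r\sim\cq_n$, satisfies $\E\|\hat y\|^2<\infty$. Then
\[
\frac1n\sum_{i=1}^n\big\|\hat f_\infty(x)-\hat f_\infty^{\setminus i}(x)\big\|^2
\le\frac{\E\|\hat y-\E\hat y\|^2}{n}\left(\frac p{1-p}+\frac q{(1-p)^2}\right).
\]
Equality holds if and only if $\hat y=a_0+\sum_{i=1}^na_i\one_{i\in r}$ almost surely, for some $a_0,\dots,a_n\in\mathcal H$ with $q\sum_{i=1}^na_i=0$.
\end{theorem}

This recovers two known guarantees. Applied to the seed-averaged algorithm $\E_\xi[\ca(\,\cdot\,;\xi)]$, it gives the result for unbounded outputs in \citet[Theorem 12]{soloff2024a}. Bounding the variance by the squared radius of the output set gives \citet[Theorem 6]{soloff2024b}.

\section{Discussion and Related Work}

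\subsection{Is the Shift Needed?}

One could instead center the indicators and use the standard substitute for Bessel's inequality in a nonorthogonal system, $\sum_i\langle w,u_i\rangle^2\le\|w\|^2\max_i\sum_j|\langle u_i,u_j\rangle|$ \citep{bombieri1971}. This replaces $v=p(1-p)+q$ by $p(1-p)+(n-1)q$. For subbagging the latter equals $2p(1-p)$, so nearly a factor of two is lost. The shift keeps the exact constant and explains it: $v$ is the squared length of $U_i$. It also explains the hypothesis $q\ge0$, which says that $\sqrt q$ is real.

\subsection{Prior Proofs of the Stability Guarantee}\label{sec-prior}

\citet{soloff2024a} give two proofs. The first, in their Appendix A.1, isolates the indices with large perturbations and bounds a signed sum over them. The second, in their Appendix B, uses the perturbations themselves as weights. It is the shortest earlier proof we know, and the closest to ours. From these proofs we take the formula $\Delta_i=\E[W\mid i\notin r]$, the variance bound $1/4$, and the passage from a mean square to a tail bound.

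Between those ingredients, their second proof uses the Cauchy--Schwarz inequality and ours uses Bessel's inequality, each of which takes one line to prove. Theirs then needs three further arguments:
\begin{itemize}
\item It rewrites $\sum_i\Delta_i^2$ as a covariance with the weighted sum $\sum_i\Delta_i\one_{i\notin r}$, and later solves an inequality with the unknown on both sides. Here $\sum_i\Delta_i^2$ appears directly, as a sum of squared coordinates.
\item It bounds the variance of that weighted sum by expanding a double sum, completing the off-diagonal part to a square, and discarding the square. Here the off-diagonal terms are zero.
\item It deduces \eqref{eq-condition-simple} from the positive semidefiniteness of the covariance matrix. Here the inequality already proved is applied to the constant $1$.
\end{itemize}
Both are second-moment arguments, and the original is already short. The simplification is that these calculations give way to the identity $-q+q=0$.

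\citet{barber2026} bound the stability of general ensembles by the norm of a covariance operator. For bagging, their Proposition 5 gives a bound in terms of the spectral norm of an $n\times n$ matrix, which they evaluate to recover Theorem~\ref{thm-main}. Their framework covers asymmetric resampling and other kinds of perturbation, which we do not treat. For Theorem~\ref{thm-main}, our proof needs no operator, matrix or eigenvalue.

The tools we use are classical. When the indicators are independent, no shift is needed, and the bound is Bessel's inequality for the H\'ajek projection \citep{hajek1968}, or for the degree-one $p$-biased Fourier coefficients \citep[Chapter 8]{odonnell2014}. As we recall it, the conference version of \citet{blanc2023} also bounds leave-one-out means over fixed-size subsamples by reducing to linear functions. Finally, it is a familiar geometric fact that vectors with a common negative inner product become orthogonal when a suitable common perpendicular vector is added. This is how the vertices of a centered regular simplex lift to the coordinate vectors. Our contribution is to apply this lift to bagging, where the constant function is perpendicular both to the centered indicators and to $W$. We are not aware of an earlier proof along these lines.

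\subsection{Conclusion}

Under any resampling scheme satisfying Assumption~\ref{assumption}, the $n$ data points correspond to $n$ orthogonal directions. A bounded prediction has variance at most $1/4$ to distribute among them, so only a few points can be influential.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

Fix $\cd$ and $x$, draw $r\sim\cq_n$ and $\xi$ independently, and write
\[
\hat y=\ca(\cd_r;\xi)(x),\qquad W=\hat f_\infty(x)-\hat y,\qquad \Delta_i=\hat f_\infty(x)-\hat f_\infty^{\setminus i}(x).
\]
Then $\E[W]=0$ and $\E[W^2]=\Var(\hat y)\le\E[(\hat y-\frac12)^2]\le\frac14$.

\medskip
\emph{Step 1: Unwinding the definitions.} Let $\sigma$ be the permutation sending $(1,\dots,n)$ to $(1,\dots,i-1,i+1,\dots,n,i)$, so that $(\cd^{\setminus i})_s=\cd_{\sigma(s)}$ for every bag $s$ that omits $n$. If $s\sim\cq_{n-1}$, then by Assumption~\ref{assumption}(a) and (c), $\sigma(s)$ has the law of $r$ given $i\notin r$. Hence $\Delta_i=\E[W\mid i\notin r]$.

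\medskip
\emph{Step 2: Shifting the indicators.} Let $U_i=\one_{i\notin r}-(1-p)+\sqrt q$ and $v=p(1-p)+q>0$. Since $\E[U_i]=\sqrt q$ and $\E[W]=0$,
\begin{align*}
\E[U_iU_j]&=\Cov(\one_{i\in r},\one_{j\in r})+q=v\,\one_{i=j},\\
\E[WU_i]&=\E[W\one_{i\notin r}]=(1-p)\Delta_i .
\end{align*}

\emph{Step 3: Applying the Pythagorean theorem.} By orthogonality, every square-integrable $F$ satisfies Bessel's inequality:
\begin{equation}\label{eq-bessel}
0\le\E\bigg[\Big(F-\frac1v\sum_{i=1}^n\E[FU_i]\,U_i\Big)^2\bigg]=\E[F^2]-\frac1v\sum_{i=1}^n\big(\E[FU_i]\big)^2 .
\end{equation}
Taking $F=W$ gives
\[
\frac{\varepsilon^2}{n}\,\#\{i:|\Delta_i|\ge\varepsilon\}\le\frac1n\sum_{i=1}^n\Delta_i^2\le\frac{v}{4n(1-p)^2}.
\]
The last expression is positive and equals the right-hand side of \eqref{eq-condition}. So under \eqref{eq-condition} we have $\varepsilon>0$, and at most $n\delta$ indices satisfy $|\Delta_i|\ge\varepsilon$. As $\widetilde\ca_\infty$ is deterministic, this proves $(\varepsilon,\delta)$-stability.

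Taking $F=1$ gives $nq\le v$, which rearranges to $v/n\le p(1-p)/(n-1)$. Thus \eqref{eq-condition-simple} implies \eqref{eq-condition}. \qed

\subsection{Proof of Theorem~\ref{thm-hilbert}}

Steps 1 and 2 are unchanged when $W$ takes values in $\mathcal H$, and \eqref{eq-bessel} holds with squared norms in place of squares. Taking $F=W$ proves the inequality, and shows that equality holds exactly when $W=\sum_{i=1}^na_iU_i$ almost surely for some $a_i\in\mathcal H$. Now
\[
\sum_{i=1}^na_iU_i=\sum_{i=1}^na_i(p-\one_{i\in r})+\sqrt q\sum_{i=1}^na_i ,
\]
and both $W$ and the first sum on the right have mean zero. So the condition for equality is that $\sqrt q\sum_{i=1}^na_i=0$ and $\hat y-\E\hat y=\sum_{i=1}^na_i(\one_{i\in r}-p)$ almost surely, as claimed. \qed

\begin{thebibliography}{10}

\bibitem[Barber et~al.(2021)]{barber2021}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021).
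Predictive inference with the jackknife+.
\emph{Annals of Statistics}, 49(1):486--507.

\bibitem[Barber and Samworth(2026)]{barber2026}
Barber, R.~F. and Samworth, R.~J. (2026).
Algorithmic stability via ensembling.
arXiv:2609.10428.

\bibitem[Blanc(2023)]{blanc2023}
Blanc, G. (2023).
Subsampling suffices for adaptive data analysis.
In \emph{Proceedings of the 55th ACM Symposium on Theory of Computing}. Revised version: arXiv:2302.08661.

\bibitem[Bombieri(1971)]{bombieri1971}
Bombieri, E. (1971).
A note on the large sieve.
\emph{Acta Arithmetica}, 18:401--404.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
Bousquet, O. and Elisseeff, A. (2002).
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526.

\bibitem[Breiman(1996)]{breiman1996}
Breiman, L. (1996).
Bagging predictors.
\emph{Machine Learning}, 24(2):123--140.

\bibitem[H\'ajek(1968)]{hajek1968}
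H\'ajek, J. (1968).
Asymptotic normality of simple linear rank statistics under alternatives.
\emph{Annals of Mathematical Statistics}, 39(2):325--346.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014).
\emph{Analysis of Boolean Functions}.
Cambridge University Press.

\bibitem[Soloff et~al.(2024a)]{soloff2024a}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024a).
Bagging provides assumption-free stability.
\emph{Journal of Machine Learning Research}, 25(131):1--35. arXiv:2301.12600.

\bibitem[Soloff et~al.(2024b)]{soloff2024b}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024b).
Stability via resampling: statistical problems beyond the real line.
arXiv:2405.09511.

\end{thebibliography}

\end{document}
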